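\documentclass[runningheads,a4paper]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\ov}{\overline}
\newcommand{\cW}{{\cal W}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }

\begin{document}
\mainmatter
\title{Decisive Influence Games: a Classification for Undirected Unweighted
Networks of Players with Maximum Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decisive Influence Games}
\institute{}
\maketitle

\begin{abstract}
In an influence game, a team wins when the linear threshold process that it
starts reaches enough agents. We ask which decisive voting systems arise in this
way when the network is undirected and unweighted, every agent is a player, and
a team has to convince everybody. The graph and the thresholds are arbitrary. We
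prove that every such system is simple majority voting in a fixed committee of
odd size. The conclusion fails if any one of the four assumptions is dropped. In
this family, the committee of a decisive game, and hence its measures and power
indices, can be computed in polynomial time. Recognizing the decisive games is
coNP-complete, but is polynomial when the clique number is bounded. We also
derive consequences for graph partitions and for threshold dynamics with two
opinions.
\keywords{Influence games, Decisive games, Majority rule, Degree constrained
partitions, Computational complexity}
\end{abstract}

\section{Introduction}

A group that has to choose between two alternatives needs a rule that always
selects exactly one of them. In the theory of simple games such a rule is called
\emph{decisive}: however the players are divided into two teams, one team wins
and the other loses~\cite{TZ99}. Majority voting with an odd number of voters is
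decisive. So are many weighted, indirect and hierarchical systems. To single out
majority voting one usually adds, as May did~\cite{May52}, the requirement that
all voters be treated alike.

Molinero, Riquelme and Serna~\cite{MRS12} proposed to read the spread of
influence in a social network as a voting system. In their \emph{influence
games}, a team wins if the linear threshold process~\cite{Gra78,KKT03} started
from it activates a given quota of agents. They show that every simple game has
such a representation, with the help of auxiliary agents who are not players.
They also examine the undirected unweighted networks in which all agents play,
all must be convinced, and an agent yields only to the whole of its
neighborhood. Among the connected networks of this kind, only the triangle is
decisive.

This suggests a question. Keep the same setting, but give every agent an
arbitrary threshold; we call the resulting games \emph{peer games}. \emph{Which
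decisive voting systems are peer games?} Agents may now differ freely in degree,
position and threshold, so one might expect many unequal distributions of power.

Our main result is that the only possible inequality is between having a vote
and having none. Every decisive peer game is simple majority voting in a
committee of odd size, and all agents outside the committee are dummies
(Theorem~\ref{thm:main}). No symmetry is assumed, and the members of the
committee need not look alike in the network. Each of the four conditions that
define a peer game is needed, as Table~\ref{tab} shows.

\begin{table}[ht]
\centering
\begin{tabular}{|@{\ }l@{\ }|@{\ }l@{\ }|}\hline
Family & Decisive games represented\\\hline
Peer games & {\bf exactly the committee majorities}\\
\quad allowing agents that do not play & all decisive simple games\\
\quad allowing weighted edges & at least all decisive weighted games\\
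\quad allowing directed edges & also $[3;2,1,1,1]$\\
\quad allowing a smaller quota & also $[11;3,3,3,3,3,3,1,1,1]$\\\hline
\end{tabular}
\medskip
\caption{Summary of Theorems~\ref{thm:main} and~\ref{thm:sharp}.\label{tab}}
\end{table}

Our second group of results is computational. The complexity of decisiveness has
been studied for several representations of simple games~\cite{FMOS08,PR13}. The
coNP-completeness proof for influence games in~\cite{MRS12} uses auxiliary
agents. We show that the problem is coNP-complete already for peer games with a
common threshold. For peer games of bounded clique number it is polynomial. Once
a peer game is known to be decisive, its length, width and power indices are
easy to compute.

The closest earlier results come from graph theory. Let $h(v)$ be the degree
$d(v)$ of agent $v$, minus its threshold, plus one. Decisiveness says that
exactly one side of every bipartition contains a subgraph in which each vertex
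$v$ has degree at least $h(v)$. Stiebitz~\cite{Sti96} proved that, if $h\ge0$
and $d\ge2h+1$ everywhere, then in some bipartition both sides contain one.
Borodin, Kostochka and Toft~\cite{BKT00} determined, when $d\le2h$ everywhere,
the graphs with a bipartition in which neither side does; see also~\cite{SS18}.
We need no hypothesis on the degrees, and the difficulty lies in the mixed case.

Our proof borrows Stiebitz's potential function and the exchange of low vertices
that goes back to Gallai~\cite{Gal63}. The observation that deficient vertices
on opposite sides of an extremal partition are adjacent also appears in the work
of Ban and Linial~\cite{BL13}. These tools describe a single extremal partition.
The main work here is to pass from that description to the whole game.

Finally, we apply the classification to a generalization of maximum influence
and to the formation of consensus. Mustafa and Peke\v{c}~\cite{MP04} studied the
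graphs on which synchronous local majority voting computes the global majority.
Our statement concerns asynchronous updates and arbitrary positive thresholds,
and majority rule is its conclusion.

\section{Definitions and Preliminaries}\label{sec:defs}

Unless otherwise stated, graphs are finite, simple and undirected. Let
$G=(V,E)$, $n=|V|$ and $X\subseteq V$. We write $\ov X=V\setminus X$,
$X+v=X\cup\{v\}$ and $X-v=X\setminus\{v\}$. The number of neighbors of $v$ in
$X$ is $d_X(v)$, its degree is $d(v)$, and the number of edges inside $X$ is
$e(X)$.

A \emph{simple game} is a pair $(N,\cW)$, where the family $\cW$ of
\emph{winning} subsets of $N$ is closed under supersets. It is \emph{proper} if
$X$ and $N\setminus X$ never both win, and \emph{decisive} if exactly one of
them wins for every $X$. A player $v\in X$ is \emph{critical} in $X$ if $X$ wins
and $X-v$ loses. A \emph{dummy} is a player that is never critical. In the
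\emph{weighted game} $[q;w_1,\dots,w_n]$, a set wins when its total weight is at
least $q$.

Let $f:V\to\{0,1,2,\dots\}$ assign a threshold to each agent. Starting from an
active set $X$, any agent $v$ with at least $f(v)$ active neighbors becomes
active. The final active set is $F(X)$. In the \emph{influence game}
$(G,f,q,N)$, with $N\subseteq V$, a team $X\subseteq N$ is \emph{successful}
(winning) when $|F(X)|\ge q$~\cite{MRS12}. In the directed and weighted
versions, $f(v)$ is compared with the total weight of the arcs that reach $v$
from active agents.

\begin{definition}
A \emph{peer game} is an influence game $(G,f,|V|,V)$ on an undirected
unweighted graph. A simple game is a \emph{committee game} if there is a set $U$
of $2k+1$ players, $k\ge0$, such that $X$ wins if and only if
$|X\cap U|\ge k+1$.
\end{definition}

\begin{example}\label{ex:all}
Every committee game is a peer game. Let $U$ be a clique on $2k+1$ agents, and
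join each of $p$ further agents to all of $U$. Give threshold $k+1+p$ to the
members of $U$ and threshold $k+1$ to the others. A team with at most $k$
members of $U$ activates nobody. Any other team activates first the outsiders
and then $U$.
\end{example}

It is convenient to describe a peer game by the groups that resist influence. We
define the \emph{demand} of $v$ and its \emph{surplus} with respect to $X$ by
\[
h(v)=d(v)-f(v)+1,\qquad s_X(v)=d_X(v)-h(v).
\]
The surplus is defined whether or not $v\in X$, and it does not decrease when
$X$ grows.

\begin{definition}
A vertex $v\in X$ is \emph{weak} in $X$ if $s_X(v)<0$. A \emph{core} is a
nonempty set with no weak vertex. Equivalently, each of its members $v$ has
fewer than $f(v)$ neighbors outside it.
\end{definition}

The following fact is standard; compare the cohesive sets of
Morris~\cite{Mor00}.

\begin{lemma}\label{lem:core}
In a peer game, $X$ is unsuccessful if and only if $\ov X$ contains a core.
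Hence, in a decisive peer game, $X$ is successful if and only if $X$ contains a
core.
\end{lemma}
\begin{proof}
If $F(X)\ne V$, then $V\setminus F(X)$ is a core. Conversely, if a core is
disjoint from $X$, none of its members can be the first one in it to be
activated.\qed
\end{proof}

\begin{example}\label{ex:matching}
For $k\ge1$, remove $k-1$ disjoint edges from $K_{2k+1}$ and set all thresholds
to $k+1$. Teams of size at most $k$ activate nobody. In a core $C$, every member
has at least $k+1-|C|$ non-neighbors outside $C$. A core with $|C|\le k$ would
therefore consist of endpoints of $k$ different removed edges, which is
impossible. So this game is majority voting among all the agents.
\end{example}

\section{Expressiveness}\label{sec:expr}

We now determine the decisive peer games.

\begin{theorem}\label{thm:main}
A peer game is decisive if and only if it is a committee game. Furthermore, if
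the committee has $2k+1\ge3$ members, then it contains a clique of size $k+2$,
and at least three members have demand $k$ and are adjacent to all the other
members.
\end{theorem}

By Example~\ref{ex:all} every committee game occurs. By
Example~\ref{ex:matching} the numbers $k+2$ and three are best possible.

Committee games are clearly decisive, so let us fix a decisive peer game. If
$h(v)\le0$ for some $v$, then $\{v\}$ is a core and we have a committee game
with $U=\{v\}$. Assume from now on that $h\ge1$. By Lemma~\ref{lem:core}, the
minimal winning sets are the minimal cores, and the vertices in no minimal core
are dummies. We delete those vertices and keep the values of $h$ on the others.
Until the end of the proof, $G=(V,E)$ denotes the remaining graph, and degrees
and complements refer to it. We use only the following properties.
\begin{itemize}
\item A set wins if and only if it contains a core. In particular, every
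nonempty losing set has a weak vertex.
\item For every $X$, exactly one of $X$ and $\ov X$ wins.
\item Every vertex is critical in some set, and $h\ge1$.
\end{itemize}
A vertex is \emph{low} if $d(v)=2h(v)$. We use the potential
$\phi(X)=e(X)-\sum_{v\in X}h(v)$, which satisfies
\[
\phi(X+v)=\phi(X)+s_X(v)\qquad(v\notin X).
\]

The proof has two parts. First we show that a single vote can matter only in the
presence of certain cliques of low vertices, called cells
(Lemma~\ref{lem:stable}). Then we select one cell by an extremal argument and
show that its closed neighborhood is the committee.

\begin{lemma}\label{lem:crit}
\begin{enumerate}
\item[(a)] If $v$ is critical in $X$, then $s_X(v)\ge0$ and $s_{\ov X}(v)\ge0$.
Hence $d(v)\ge2h(v)$ for every $v$.
\item[(b)] Let $y$ be low and critical in $X$, and let $z$ be a neighbor of $y$.
Then $s_X(y)=0$. If $z\in X$, then $z$ is critical in $X$. If $z\notin X$, then
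$X-y+z$ wins and $s_X(z)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every core inside $X$ contains $v$, so $s_X(v)\ge0$. By decisiveness $v$ is
also critical in $\ov X+v$, which gives the other inequality. The two surpluses
add up to $d(v)-2h(v)$.

(b) Both surpluses of $y$ are zero by (a). If $z\in X$, then $y$ is weak in
$X-z$. Since every core inside $X$ contains $y$, the set $X-z$ loses. If
$z\notin X$, the same argument applied to $\ov X+y$ shows that $\ov X+y-z$
loses. Thus $X-y+z$ wins and $z$ is critical in it. So $s_{X-y}(z)\ge0$ and
$s_X(z)\ge1$.\qed
\end{proof}

\begin{definition}
A \emph{cell} is a connected component $K$ of the subgraph induced by the low
vertices such that $|K|\ge3$ and all vertices of $K$ have the same closed
neighborhood $U_K$ in $G$. We write $k_K$ for their common demand and
$Z_K=U_K\setminus K$. The set of vertices in no cell is $R$.
\end{definition}

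We have $|U_K|=2k_K+1$ and
\begin{equation}\label{eq:cell}
s_X(y)=|X\cap U_K|-k_K-1\qquad(y\in K\cap X).
\end{equation}
No vertex of $Z_K$ is low. Therefore $Z_K\subseteq R$, and $U_K$ meets no other
cell.

\begin{lemma}\label{lem:drop}
Let $X$ be winning, let $K$ be a cell, and let $z\in Z_K$ satisfy $s_X(z)\le0$.
If $z\notin X$ or $|X\cap U_K|\ge k_K+2$, then $X\setminus K$ wins.
\end{lemma}
\begin{proof}
Otherwise, by deleting vertices of $K$ one at a time, we reach a set
$Y\subseteq X$ in which some $y\in K$ is critical. If $z\notin X$, then
$s_Y(z)\ge1$ by Lemma~\ref{lem:crit}(b), a contradiction. If $z\in X$, then $z$
is critical in $Y$, so $s_Y(z)\ge0$. Moreover $|Y\cap U_K|=k_K+1$
by~\eqref{eq:cell}, so at least one vertex of $K$ was deleted. Hence
$s_X(z)\ge1$, again a contradiction.\qed
\end{proof}

Deleting one cell preserves these hypotheses for any other cell. So the lemma
also allows us to delete several cells.

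\begin{definition}
A set $X$ is \emph{firm} if every cell $K$ satisfies one of the following:
\[
K\subseteq X\ \text{ and }\ |X\cap U_K|\ge k_K+2,\qquad\text{or}\qquad
K\cap X=\emptyset\ \text{ and }\ |X\cap U_K|\le k_K-1.
\]
A \emph{split} is a partition $(A,v,B)$ of $V$ into a vertex $v$, the
\emph{pivot}, and two losing sets. It is \emph{firm} if $A$ and $B$ are firm. An
\emph{optimal} split is a firm split that maximizes $\Phi=\phi(A)+\phi(B)$ among
the firm splits.
\end{definition}

The complement of a firm set is firm. A split is firm exactly when each cell $K$
lies inside a side that has at least $k_K+2$ vertices of $U_K$. In particular,
the pivot of a firm split is in no cell. In any split, $v$ is critical in both
$A+v$ and $B+v$, and $A$ and $B$ are nonempty because $h\ge1$. All these notions
are symmetric in $A$ and $B$.

\begin{lemma}\label{lem:move}
Let $(A,v,B)$ be optimal, and let $x\in A$ satisfy $s_{A+v}(x)\le0$.
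\begin{enumerate}
\item[(a)] If $A+v-x$ wins, then $s_A(x)=0$ and $(A-x,v,B+x)$ is optimal.
\item[(b)] If $A+v-x$ loses, then $s_A(v)=s_{A+v}(x)=0$ and $(A+v-x,x,B)$ is
optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case the new triple $(A',v',B')$ is a split. In case (a), $\Phi$ changes
by $s_B(x)-s_A(x)$, where $s_A(x)\le0$ and $s_B(x)\ge-s_{A+v}(x)\ge0$. In case
(b), it changes by $s_A(v)-s_{A+v}(x)$, where $s_A(v)\ge0$. So $\Phi$ does not
decrease, and all the assertions follow once we show that the new split is firm.

Suppose that it is not. By~\eqref{eq:cell}, $x$ is in no cell. Since
$A'\supseteq A-x$ and $B'\supseteq B$, each cell $K$ that violates firmness
satisfies
\[
K\subseteq A',\qquad x\in Z_K,\qquad |A'\cap U_K|=k_K+1,\qquad
|B'\cap Z_K|\ge k_K-1 .
\]
Let $D$ be the union of those cells. The set $X=A'+v'$ wins, and $s_X(x)\le0$.
In case (a) we have $x\notin X$. In case (b) we have $|X\cap U_K|=k_K+2$ for
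each cell in $D$. By Lemma~\ref{lem:drop}, $X\setminus D$ wins. Therefore
$(A'\setminus D,v',B'\cup D)$ is a split, and it is firm because cells have at
least three vertices. Moving a cell $K\subseteq D$ increases $\Phi$ by
\[
|K|\bigl(|B'\cap Z_K|-|A'\cap Z_K|\bigr)\ge|K|\,(|K|-2)>0 .
\]
This contradicts optimality.\qed
\end{proof}

\begin{lemma}\label{lem:nosplit}
There is no firm split.
\end{lemma}
\begin{proof}
Suppose that there is one. We show that the pivot of an optimal split belongs to
a cell, which is impossible.

\step{Step 1: in an optimal split $(A,v,B)$, the pivot is low, and the weak
vertices of the two sides are exactly its low neighbors.}
The set $A$ has a weak vertex. For any such vertex $x$, case (a) of
Lemma~\ref{lem:move} is excluded. Case (b) gives $s_A(v)=0$ and $s_{A+v}(x)=0$,
so $x$ is adjacent to $v$. By symmetry $s_B(v)=0$, and so $v$ is low. Since $x$
is the pivot of another optimal split, $x$ is low too. Conversely, let $x\in A$
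be a low neighbor of $v$. By Lemma~\ref{lem:crit}(b), $x$ is critical in $A+v$
and $s_{A+v}(x)=0$. Hence $x$ is weak in $A$.

It follows that the pivot can be \emph{exchanged} with any of its low neighbors,
as in Lemma~\ref{lem:move}(b), and the split remains optimal. Let $L$ be the
component of $v$ in the subgraph induced by the low vertices. By successive
exchanges, any vertex of $L$ can be made the pivot.

\step{Step 2: $L$ is a clique with at least three vertices.}
By Step 1 the pivot has low neighbors on both sides, so $|L|\ge3$. Let $x\in A$
and $y\in B$ be two of them. After exchanging $v$ with $x$, the vertex $y$ is
still weak in $B$, so it is adjacent to $x$. Thus low neighbors of the pivot on
opposite sides are adjacent. Now let $x'\in A$ be another low neighbor of $v$.
Making $x$, then $y$, and then $v$ the pivot gives the optimal split
$(A-x+y,v,B-y+x)$. Here $x$ and $x'$ are on opposite sides, so they are
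adjacent. Hence the low neighbors of each vertex of $L$ are pairwise adjacent.
As $L$ is connected, it is a clique.

\step{Step 3: the vertices of $L$ have the same neighbors outside $L$.}
Suppose that $z\notin L$ is adjacent to $x_1\in L$ but not to $x_2\in L$. Among
the optimal splits with $v\in L$ and $z\in A$, choose one with $|A|$ minimum.
Put $A_0=A\setminus L$ and $a=|A\cap L|$. Exchanges change neither $A_0$ nor
$a$. Since a pivot has surplus zero, $s_{A_0}(u)=-a$ for every $u\in L$.

We claim that every $t\in A_0\cup L$ has $s_{A_0\cup L}(t)\ge1$. For $t\in L$
this surplus is $|L|-1-a=|B\cap L|\ge1$. A vertex $t\in A_0$ is not weak in $A$,
by Step 1. If it has a neighbor in $L$, we may take that neighbor as the pivot,
and then $s_{A+v}(t)\ge1$. It remains to exclude a vertex $t\in A_0$ with no
neighbor in $L$ and $s_A(t)=0$. Note that $t\ne z$, and apply
Lemma~\ref{lem:move} to $t$. Case (a) contradicts the minimality of $|A|$. In
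case (b), $t$ becomes the pivot and $B$ is unchanged. Then $t$ is adjacent to
the weak vertices of $B$, which lie in $L$. This contradiction proves the claim.

By the claim, $(A_0-z)\cup L$ is a core, whereas $A_0-z$ loses. Add the vertices
of $L$ to $A_0-z$ one at a time, beginning with $x_1$ and $x_2$. Let $Y$ be the
first winning set. Its last added vertex is low and critical. By
Lemma~\ref{lem:crit}(b), all vertices of $Y\cap L$ are critical in $Y$ and have
surplus zero. With $j=|Y\cap L|$, the equality $0=s_Y(x_1)=-a-1+(j-1)$ gives
$j\ge2$. So $x_2\in Y$. But $s_Y(x_2)=-a+(j-1)=1$, a contradiction.

Steps 2 and 3 show that $L$ is a cell.\qed
\end{proof}

\begin{lemma}\label{lem:stable}
A firm winning set still wins after the removal of any one vertex. A firm losing
set still loses after the addition of any one vertex.
\end{lemma}
\begin{proof}
By complementation it suffices to prove the first assertion. Let $X$ be a
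smallest firm set with a critical vertex $v$. By~\eqref{eq:cell} and
Lemma~\ref{lem:crit}(b), $v\in R$. The set $X-v$ is nonempty and losing, so it
has a weak vertex $x$. Then $s_X(x)\le0$, and $x\in R$ by~\eqref{eq:cell}. Let
$D$ be the union of the cells $K\subseteq X$ with $x\in Z_K$ and
$|X\cap U_K|=k_K+2$. Put $Y=(X\setminus D)-x$. Since cells have at least three
vertices, both $Y$ and $Y+x$ are firm.

If $X-x$ wins, then $Y$ wins by Lemma~\ref{lem:drop}. The vertex $v$ is critical
in $Y$, contrary to the choice of $X$. So $X-x$ loses, and hence $Y$ loses. On
the other hand, $Y+x=X\setminus D$ wins by Lemma~\ref{lem:drop}. Thus
$(Y,x,\ov{Y+x})$ is a firm split, contrary to Lemma~\ref{lem:nosplit}.\qed
\end{proof}

We are ready to find the committee.

\begin{proof}[of Theorem~\ref{thm:main}]
We show that the committee is $U_K$ for some cell $K$, and that $U_K$ contains a
clique of size $k_K+2$. Any three vertices of $K$ are then the three required
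members.

Suppose first that some cell has $|K|\ge k_K+1$. Then $K$ is a core. Every core
meets $K$, and so has at least $k_K+1$ vertices in $U_K$ by~\eqref{eq:cell}.
Thus the sets with a minority of $U_K$ lose, and their complements win. Any
$k_K+1$ vertices of $K$ form a clique with any further vertex of $U_K$.

Assume from now on that $|K|\le k_K$, and hence $|Z_K|\ge k_K+1$, for every
cell. Let $S\subseteq R$. A cell $K$ is \emph{near} $S$ if
$|S\cap Z_K|\ge k_K-1$. It is \emph{saturated} by $S$ if $|S\cap Z_K|\ge k_K$. A
\emph{completion} of $S$ is the union of $S$, all the cells saturated by $S$,
and any collection of other cells near $S$. Let $S^-$ and $S^+$ be the smallest
and the largest completion. Every completion is firm, and
$S^- -t\subseteq(S-t)^+$ for every $t\in S$.

The set $R^+=V$ wins. So we can choose a set $S\subseteq R$ and a winning
completion $X$ of $S$ by the following criteria, in this order:
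\begin{enumerate}
\item[(i)] $|S|$ is minimum;
\item[(ii)] the number of cells saturated by $S$ is maximum;
\item[(iii)] $|X|$ is minimum;
\item[(iv)] $\phi(X)$ is maximum.
\end{enumerate}

\step{Step 1: $S^-$ loses, and so does every subset of $R$ of size at most
$|S|+1$.}
Let $T\subseteq R$ with $|T|\le|S|$, and suppose that $T^-$ wins. Then $T$ is
nonempty; take $t\in T$. By Lemma~\ref{lem:stable}, $T^- -t$ wins. Hence
$(T-t)^+$ wins, contrary to (i). So $T^-$ loses. By Lemma~\ref{lem:stable}, it
still loses when one vertex is added.

\step{Step 2: $s_X(t)\ge1$ for every $t\in X$.}
For vertices in cells this follows from~\eqref{eq:cell}. Suppose that $t\in S$
and $s_X(t)\le0$. By Lemma~\ref{lem:stable}, $X-t$ wins. By
Lemma~\ref{lem:drop}, it still wins after we delete all cells adjacent to $t$.
What remains is contained in $(S-t)^+$, contrary to (i).

\smallskip
By Step 1, $X$ contains a cell $K$ that is not saturated by $S$. Write $U,Z,k$
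for $U_K,Z_K,k_K$, fix $y\in K$, and put
\[
A=X\setminus K,\qquad Q=U\setminus S .
\]
Then $|A\cap U|=|S\cap Z|=k-1$ and $|Q|=k+2$. The set $A$ is a completion of
$S$, so it loses by (iii). We use the following observation twice.
\begin{itemize}
\item[$(*)$] If $Y$ loses, $Y\cap K=\emptyset$, $|Y\cap U|=k$ and $Y\cup K$
wins, then $y$ is critical in $Y+y$.
\end{itemize}
Indeed, add the vertices of $K$ to $Y$ one at a time, beginning with $y$. The
first winning set has a critical vertex in $K$. By Lemma~\ref{lem:crit}(b)
and~\eqref{eq:cell} it has exactly $k+1$ vertices in $U$, so it is $Y+y$.

Let $b\in Q\setminus K$. By Lemma~\ref{lem:stable}, $A+b$ loses. By $(*)$, $y$
is critical in $A+b+y$.

\step{Step 3: every weak vertex $x$ of $A+b$ lies in $Z$, has $s_{A+b}(x)=-1$,
and has no neighbor in $A\setminus U$.}
The vertices of $A\setminus U$ have no neighbor in $K$, so by Step 2 they are
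not weak. Hence $x\in Z$. By Lemma~\ref{lem:crit}, $x$ is critical in $A+b+y$
and $s_{A+b+y}(x)\ge0$. This gives $s_{A+b}(x)=-1$.

Suppose that $x$ has a neighbor $t\in A\setminus U$, and put $Y=A+b-t$. The set
$Y\cup K$ contains $X-t$, which wins by Lemma~\ref{lem:stable}. By $(*)$, $y$ is
critical in $Y+y$, and so is its neighbor $x$. But $s_{Y+y}(x)=-1$, contrary to
Lemma~\ref{lem:crit}(a).

\step{Step 4: $b$ is weak in $A+b$.}
Otherwise $s_A(b)\ge0$, and $A+b$ has a weak vertex $x\in S\cap Z$. Put
$S'=S+b-x$ and $X'=X+b-x$. The set $X'$ wins because it contains $X-x$. We have
$|S'\cap Z|=k-1$. Any other cell $K'\subseteq X$ lies in $A\setminus U$, so
$x\notin Z_{K'}$ by Step 3. Consequently every cell inside $X'$ is near $S'$,
and every cell saturated by $S$ is saturated by $S'$.

In particular $(S')^+\supseteq X'$ wins. By (ii), $S$ and $S'$ saturate exactly
the same cells. So $X'$ is a winning completion of $S'$, and it ties with $X$ in
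(i), (ii) and (iii). Since $b$ and $x$ are both adjacent to all of $K$,
\[
\phi(X')-\phi(X)=s_X(b)-s_{X+b}(x)=s_A(b)-s_{A+b}(x)\ge1 .
\]
This contradicts (iv).

\step{Step 5: $Q$ is a clique, and any $k+1$ of its vertices form a core.}
By Steps 3 and 4, each $b\in Q\setminus K$ has $s_A(b)=-1$, and all its
neighbors in $A$ lie in $U$. Hence $h(b)\le|A\cap U|+1=k$. Let $b'$ be another
vertex of $Q\setminus K$. Lemma~\ref{lem:crit}(b) gives $s_{A+b+y}(b')\ge1$,
while $s_A(b')=-1$. So $b'$ is adjacent to $b$. Finally, the vertices of $K$
have demand $k$ and are adjacent to all other vertices of $U$.

\step{Step 6: every subset of $U$ of size $k+1$ wins.}
A core that meets $K$ has at least $k+1$ vertices. So does a core inside $Z$, by
Step 1 and the inequality $|S|\ge k-1$. Thus all subsets of $U$ of size at most
$k$ lose. Let ${\cal M}$ be the family of winning subsets of $U$ of size $k+1$.
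It is nonempty by Step 5. Each $M\in{\cal M}$ is a core in which every vertex is
critical.

Let $M\in{\cal M}$ and $z\in U-y$. If $y\in M$ and $z\notin M$, then
$M-y+z\in{\cal M}$ by Lemma~\ref{lem:crit}(b). If $z\in M$ and $y\notin M$, then
$M-z+y$ is a core, because $y$ has demand $k$ and is adjacent to all of $M$.
Therefore ${\cal M}$ is invariant under all the transpositions $(y\,z)$. These
generate the symmetric group of $U$, so ${\cal M}$ contains every subset of $U$
of size $k+1$.

\smallskip
Every set with a majority of $U$ therefore wins. By decisiveness, all the other
sets lose.\qed
\end{proof}

Our next result shows that no condition in the definition of peer games can be
omitted. Neither of the two explicit games below is a committee game, since each
has minimal winning sets of different sizes. Part (a) adapts the construction
in~\cite{MRS12} to undirected graphs and maximum spread.

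\begin{theorem}\label{thm:sharp}
Relax exactly one of the conditions that define peer games.
\begin{enumerate}
\item[(a)] If $N\ne V$ is allowed, every decisive simple game can be
represented.
\item[(b)] If weighted edges are allowed, every decisive weighted game can be
represented.
\item[(c)] If directed edges are allowed, the decisive game $[3;2,1,1,1]$ can be
represented.
\item[(d)] If $q<|V|$ is allowed, the decisive game $[11;3,3,3,3,3,3,1,1,1]$ can
be represented.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Give threshold $1$ to the players. For each minimal winning set $M$, add an
agent $g_M$ of threshold $|M|$ adjacent to the members of $M$. Add a set $C$ of
$|N|+1$ agents of threshold $1$, each adjacent to every $g_M$. Add an agent $u$
of threshold $|N|+1$ adjacent to all of $C\cup N$. A losing team activates
nobody. A winning team activates some $g_M$, then $C$, then $u$, then all the
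players, and then the remaining agents.

(b) Take a representation $[q;w_1,\dots,w_n]$ by nonnegative integers. Replacing
$w_i$ by $(n+1)w_i+1$ and $q$ by $(n+1)q$, we may assume that the weights are
positive. In the complete graph, give weight $w_iw_j$ to the edge $ij$ and
threshold $qw_i$ to agent $i$. A winning team activates everybody, and a losing
team activates nobody.

(c) Take the directed cycle $1\to2\to3\to1$, and join a vertex $0$ to each of
its vertices in both directions. Let the thresholds be the in-degrees. A team is
successful exactly when it meets every directed cycle. The minimal such teams
are $\{0,1\}$, $\{0,2\}$, $\{0,3\}$ and $\{1,2,3\}$.

(d) Take the disjoint union of $K_6$ with thresholds $4$ and $K_3$ with
thresholds $2$, and let $q=6$. A team is successful exactly when it has at least
four agents of $K_6$, or three agents of $K_6$ and at least two of $K_3$.\qed
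\end{proof}

\section{Parameters and Properties}\label{sec:par}

We use the problem names of~\cite{MRS12}. \textsc{Length} is the minimum size of
a winning set, and \textsc{Width} is the maximum size of a losing set. The
Banzhaf value \textsc{Bval} of a player counts the sets $X$ in which it is
critical. The Shapley-Shubik value \textsc{SSval} is the sum of
$(|X|-1)!\,(n-|X|)!$ over those sets. \textsc{Equiv} and \textsc{Iso} ask
whether two games are equal and isomorphic, respectively. For peer games in
general, \textsc{Length} is NP-hard and \textsc{Bval} is
\#P-complete~\cite{MRS12}. For decisive ones the situation is different.

\begin{theorem}\label{thm:find}
Given a peer game that is promised to be decisive, its committee can be found in
polynomial time. Under this promise, \textsc{Length}, \textsc{Width},
\textsc{Bval}, \textsc{SSval}, \textsc{IsDummy}, \textsc{Equiv} and \textsc{Iso}
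can be solved in polynomial time.
\end{theorem}
\begin{proof}
Obtain a minimal successful team $M$ by deleting agents from $V$, and pick
$v\in M$. In the same way obtain a minimal successful team
$M'\subseteq\ov M+v$. By Theorem~\ref{thm:main}, $M$ consists of $k+1$ members
of the committee $U$, and $M'=(U\setminus M)+v$. So $U=M\cup M'$.

The length is $k+1$ and the width is $n-k-1$. A member of $U$ has Banzhaf value
$\binom{2k}{k}2^{n-2k-1}$ and Shapley-Shubik value $n!/(2k+1)$. All other agents
are dummies. Two such games on the same players are equal when their committees
coincide, and isomorphic when their committees have the same size.\qed
\end{proof}

The promise itself is hard to verify, but only on graphs with large cliques.

\begin{theorem}\label{thm:dec}
\textsc{IsDecisive} is coNP-complete for peer games, even when all thresholds
are equal. For each $c\ge2$, it can be solved in time $4^c\,n^{O(1)}$ for peer
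games whose graph has clique number at most $c$.
\end{theorem}
\begin{proof}
For the algorithm, run the procedure of Theorem~\ref{thm:find}. Reject if $M$ is
empty, if $\ov M+v$ is unsuccessful, or if $U=M\cup M'$ does not have size
$2k+1$ with $k\le c-2$. By Theorem~\ref{thm:main}, no decisive game is rejected.
Otherwise accept if and only if, for every $Y\subseteq U$ of size $k+1$, the
team $Y$ is successful and $\ov Y$ is not. By monotonicity, this holds exactly
when the game is the committee game of $U$. There are at most $4^c$ sets to
test.

Membership in coNP is clear. For hardness, we reduce from the complement of the
NP-complete problem \textsc{Dominating Set}~\cite{GJ79}. An instance is a graph
$H$ on $p$ vertices and an integer $j$, and it asks whether the domination
number $\gamma(H)$ is at most $j$. We may assume that $H$ has no isolated
vertex. Then $\gamma(H)\le p/2$~\cite{Ore62}, so we may also assume that
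$1\le j\le p/2$.

Form $H'$ by adding to $H$ a set of $p-2j+1$ isolated vertices and $p$ disjoint
copies of $K_2$. With $k=2p-j\ge p$, the graph $H'$ has $2k+1$ vertices and
\[
\gamma(H')=\gamma(H)-j+k+1 .
\]
Let $G$ be the complement of $H'$, with all thresholds equal to $k+1$. Teams of
size at most $k$ are unsuccessful. By Lemma~\ref{lem:core}, the game is
therefore decisive if and only if there is no core of size at most $k$.

A nonempty set $C$ is a core exactly when each of its members has at least
$k+1-|C|$ neighbors in $H'$ outside $C$. If $|C|<k$, this forces degree at least
two in $H'$, so $C\subseteq V(H)$. But then a member has at most
$p-|C|<k+1-|C|$ such neighbors. So there is no core with $|C|<k$. If $|C|=k$,
the condition says that $\ov C$, which has size $k+1$, dominates $H'$. Hence the
game is decisive if and only if $\gamma(H)>j$.\qed
\end{proof}

It follows that deciding decisiveness can be easier than deciding properness.

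\begin{corollary}
For peer games on planar graphs, \textsc{IsDecisive} belongs to P, whereas
\textsc{IsProper} is coNP-complete.
\end{corollary}
\begin{proof}
Planar graphs have clique number at most four. With $f(v)=d(v)-1$, a team is
successful exactly when its complement induces a forest. So the game is not
proper exactly when $V$ can be partitioned into two induced forests. Deciding
this is NP-complete for maximal planar graphs~\cite{HS89}.\qed
\end{proof}

\section{Constant Demand and Consensus}\label{sec:app}

In this section we give two consequences of Theorem~\ref{thm:main} that can be
stated without reference to games.

\subsection{Constant Demand}

Maximum influence, $f(v)=d(v)$, is the case $h=1$. More generally, let an agent
yield as soon as fewer than $t$ of its neighbors remain inactive. The cores are
then the sets that induce minimum degree at least $t$. A graph is
\emph{$(t-1)$-degenerate} if it contains no such set.

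\begin{corollary}\label{cor:const}
Let $t\ge1$. If the peer game with $f(v)=\max\{0,d(v)-t+1\}$ is decisive, then
its committee induces $K_{2t+1}$. Consequently, every graph without $K_{2t+1}$
has two vertex-disjoint subgraphs of minimum degree at least $t$, or a vertex
partition into two $(t-1)$-degenerate induced subgraphs.
\end{corollary}
\begin{proof}
No core is a single vertex, so $k\ge1$. Every vertex of a core has demand $t$,
so Theorem~\ref{thm:main} gives $k=t$. Any $t+1$ members of the committee form a
minimal winning set, hence a core, hence a clique. If both alternatives in the
second assertion fail, then exactly one side of each bipartition contains a
core, and the game is decisive.\qed
\end{proof}

For $t=1$ every edge is a minimal core and so lies inside the committee. Thus
the triangle is the only decisive graph without isolated vertices. For connected
graphs this is the result of~\cite{MRS12}. The extension to disjoint unions of
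triangles stated there needs to be amended: in a union of two triangles, each
triangle is an unsuccessful team.

\subsection{Consensus}

Suppose that each agent holds one of two opinions. At each step, one agent $v$
with at least $f(v)$ neighbors of the opposite opinion changes its mind. The
agents may be chosen in any order and may change many times. Call $(G,f)$
\emph{conclusive} if, from every initial profile, exactly one of the two
unanimous profiles can be reached. This means that agreement is always possible
and that the order of the updates cannot alter which opinion prevails.

\begin{corollary}
Let $G$ be undirected and unweighted, and let $f\ge1$. If $(G,f)$ is conclusive,
then there is a fixed set $U$ of odd size such that the reachable unanimous
opinion is always the initial majority opinion in $U$.
\end{corollary}
\begin{proof}
Let $X$ be the set of agents that initially hold a given opinion. If $F(X)=V$,
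then unanimity for that opinion is reached by following the activation process.
Otherwise $\ov X$ contains a core, and no member of that core can be the first
one in it to change. So $(G,f)$ is conclusive exactly when its peer game is
decisive, and Theorem~\ref{thm:main} applies.\qed
\end{proof}

\section{Conclusions}

We have classified the decisive influence games on undirected unweighted graphs
in which every agent plays and must be convinced. They are exactly the majority
votes of an odd committee. The networks that realize them are much more varied
than the games, and recognizing these networks is coNP-complete.

Theorem~\ref{thm:sharp} points to two open problems. The first is to classify
the decisive games when the quota is arbitrary and the other three conditions
are kept. In our example, a second committee breaks the ties of an even one, and
we do not know whether all such games are weighted. The second is to determine
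which decisive games appear when the edge weights are bounded by a constant and
the other three conditions are kept.

\begin{thebibliography}{99}

\bibitem{BL13} A.~Ban and N.~Linial. Internal partitions of regular graphs.
arXiv:1307.5246, 2013.

\bibitem{BKT00} O.~V. Borodin, A.~V. Kostochka, and B.~Toft. Variable
degeneracy: extensions of Brooks' and Gallai's theorems. \emph{Discrete
Mathematics}, 214:101--112, 2000.

\bibitem{FMOS08} J.~Freixas, X.~Molinero, M.~Olsen, and M.~Serna. The complexity
of testing properties of simple games. arXiv:0803.0404, 2008.

\bibitem{Gal63} T.~Gallai. Kritische Graphen I. \emph{Publ. Math. Inst. Hungar.
Acad. Sci.}, 8:165--192, 1963.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and
Intractability}. Freeman, 1979.

\bibitem{Gra78} M.~Granovetter. Threshold models of collective behavior.
\emph{American Journal of Sociology}, 83:1420--1443, 1978.

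\bibitem{HS89} S.~L. Hakimi and E.~F. Schmeichel. A note on the vertex
arboricity of a graph. \emph{SIAM Journal on Discrete Mathematics}, 2:64--67,
1989.

\bibitem{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread
of influence through a social network. In \emph{Proc. KDD}, pages 137--146,
2003.

\bibitem{May52} K.~O. May. A set of independent necessary and sufficient
conditions for simple majority decision. \emph{Econometrica}, 20:680--684, 1952.

\bibitem{MRS12} X.~Molinero, F.~Riquelme, and M.~Serna. Social influence as a
voting system: a complexity analysis of parameters and properties.
arXiv:1208.3751, 2012.

\bibitem{Mor00} S.~Morris. Contagion. \emph{Review of Economic Studies},
67:57--78, 2000.

\bibitem{MP04} N.~H. Mustafa and A.~Peke\v{c}. Listen to your neighbors: how
(not) to reach a consensus. \emph{SIAM Journal on Discrete Mathematics},
17:634--660, 2004.

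\bibitem{Ore62} O.~Ore. \emph{Theory of Graphs}. American Mathematical Society,
1962.

\bibitem{PR13} A.~Polym\'eris and F.~Riquelme. On the complexity of the decisive
problem in simple, regular and weighted games. arXiv:1303.7122, 2013.

\bibitem{SS18} T.~Schweser and M.~Stiebitz. Partitions of hypergraphs under
variable degeneracy constraints. arXiv:1804.04894, 2018.

\bibitem{Sti96} M.~Stiebitz. Decomposing graphs under degree constraints.
\emph{Journal of Graph Theory}, 23:321--324, 1996.

\bibitem{TZ99} A.~D. Taylor and W.~S. Zwicker. \emph{Simple Games: Desirability
Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\end{thebibliography}
\end{document}
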